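# Absorbed photons as squeezed states: exact calibration costs for lossy optical samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the best experiment for calibrating an unknown optical loss when the cost is the number of absorbed photons, or dose. The sample has a vacuum environment, the laboratory is lossless, and the number of passes is unrestricted. For a sample with one input mode, a dose of at most $K$ is equivalent to $K$ copies of a squeezed vacuum whose squeezing parameter is the transmission amplitude. Every adaptive entangled protocol is an exact processing of these copies, and a single-photon protocol prepares them to any accuracy, uniformly in the sample. We obtain the exact minimax risk of joint phase and loss calibration in pseudo-hyperbolic distance, at every mean dose and for any number of pixels. For one amplitude and integer mean dose $K$, the minimax probability of an error above $r$ is $(1-r^2)^K$. For a strictly lossy network with $d$ inputs, $K+d-1$ copies of a pure Gaussian state simulate every protocol of dose at most $K$. For $K\ge1$ this number is optimal if protocols may have quantum inputs. We also decide exactly when the Mitchison–Massar–Pironio bound for distinguishing two transparencies can be approached, answering their question about complex amplitudes and unequal priors.

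**Keywords.** Loss calibration; adaptive quantum sensing; comparison of experiments; minimax risk; minimal absorption measurement.
**MSC 2020.** 62B15, 62C20, 81P50.

## 1 Introduction

Anything inferred from attenuated light depends on a calibration of the attenuation. Schubr [20] found the price of that calibration for high-order thermal energies, taking independent single-photon trials as the calibration experiment. This leaves open which experiment one ought to run. A probe can be entangled with a memory, passed through the sample repeatedly, and steered by earlier outcomes. It is not evident that one choice is best for every purpose.

We show that there is a best experiment when the cost is the number of photons the sample absorbs. Let $t=\sqrt\eta\,e^{i\phi}$, $|t|<1$, be the unknown transmission amplitude, and consider the two-mode squeezed vacuum

$$G_t=\sqrt{1-|t|^2}\,\sum_{j\ge0}t^j|j,j\rangle .$$

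With an ideal laboratory and unlimited passes, permission to absorb $K$ photons is statistically equivalent to possession of $G_t^{\otimes K}$. This holds for every $K$ and requires no preliminary knowledge of $t$. An optimization over adaptive protocols thus becomes a measurement problem for independent pure states.

The equivalence and the identity behind it give closed forms at finite dose. We compute the minimax risk for estimating phase and loss together, even when the budget holds only in expectation and is shared among pixels. We find the number of Gaussian states needed to simulate a multimode lossy network. We also obtain exact costs for deciding between two such networks.

Two ideas drive the proofs. First, the state of any protocol on the event of $k$ absorptions is $(1-|t|^2)^{k/2}$ times a holomorphic function of $t$. Conservation of probability therefore extends to an identity between two different samples, and that identity defines the simulating isometry. Second, a photon recycled until it is absorbed leaves the state $G_t$ in its pass counter, provided the time of absorption does not reveal the count. A coherent random delay hides it.

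**Relation to previous work.** The model is that of Massar, Mitchison and Pironio [13], who proved dose lower bounds for discrimination. Their sequel [14] sharpened the binary bound and approached it numerically for real amplitudes and equal priors. It asked whether the bound can be saturated for complex amplitudes and unequal priors. Theorem 2.4 answers this.

For parallel probes, Nair and Yen [16] identified an optimal class of inputs and Nair [15] found the optimal Fisher information. Wildfeuer [21] recently bounded the Fisher information per absorbed photon for fixed single-photon multipass schemes. Joint phase and loss estimation has been studied through local precision bounds [3, 4, 6]. Our results are global and cover all adaptive protocols.

Reducing a channel problem to a state problem is an established method. It is exact for teleportation-covariant families [18] and for bosonic dephasing [11]. For unknown loss, the treatments I know give approximate simulations or computable bounds [17, 10]. The closest antecedent of our simulation is due to Hillery, Ziman and Bužek [9], who implement $|0\rangle\langle0|+t|1\rangle\langle1|$ probabilistically from a geometric program state. That is essentially the scalar, one-pass, one-photon case of Theorem 2.1(a).

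Several tools are borrowed. Theorem 4.1(b) combines the lurking-isometry argument [1] with the catalyst construction of Belovs and Yolcu [2]. Lemma 5.1 is a known type of concentration inequality for Bergman spaces; compare [7]. The measurement in Section 5.1 is related to affine-covariant estimation [5]. Lemma 6.1 is an instance of the unitarity results of Kashiwara and Vergne [12]. We prove each in the form needed.

Sections 3 and 4 establish the equivalence. Sections 5, 6 and 7 treat estimation, networks and discrimination.

## 2 Experiment and main results

A *network* is a matrix $T\in\mathbb C^{d'\times d}$ with $\|T\|<1$. Put $D_T=(1-T^*T)^{1/2}$. One *use* of $T$ applies the second quantization of the isometry $v\mapsto D_Tv\oplus Tv$. The first summand is a fresh environment that is never accessible. Photons entering it are *absorbed*, and their total number over all uses is the *dose*.

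A *protocol* has an input system, possibly trivial, and an output system. It alternates uses with arbitrary operations that do not depend on $T$. It may keep any quantum memory, send any number of photons, and choose when to halt. The unknown $T$ lies in a set $\Theta$, and the protocol must halt almost surely for every $T\in\Theta$ and every input. It then defines a channel $\mathcal P_T$. It has *cap* $K$ if its dose is almost surely at most $K$ in all these cases. Hilbert spaces are separable, inner products are linear in the second argument, and a unit vector also denotes its state.

With annihilators $b_1,\dots,b_d$ and $c_1,\dots,c_{d'}$, define

$$G_T=\det D_T\,\exp\Big(\sum_{i,j}T_{ji}\,b_i^\dagger c_j^\dagger\Big)|0\rangle,\qquad \langle G_S,G_T\rangle=\frac{\det D_S\det D_T}{\det(1-S^*T)}. \tag{1}$$

A *pixel* is a network with one input and $m$ outputs, that is, a point $u$ of the open unit ball $\mathbb B_m\subset\mathbb C^m$. The case $m=1$ is the usual lossy mode. Up to a fixed isometry,

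$$G_u=\beta_u\bigoplus_{j\ge0}u^{\otimes j},\qquad \beta_u=\sqrt{1-|u|^2}.$$

An *array* is a network $T=u_1\oplus\dots\oplus u_d$ made of $d$ pixels.

**Theorem 2.1 (One absorbed photon is one copy).** *Fix integers $K_1,\dots,K_d\ge0$, and for an array $T$ put $\Omega_T=\bigotimes_iG_{u_i}^{\otimes K_i}$.*

*(a) Let $\Theta$ be any set of arrays. If a protocol absorbs at most $K_i$ photons in pixel $i$, for all $i$, all inputs and all $T\in\Theta$, then there is a channel $\Lambda$ such that*

$$\mathcal P_T(\rho)=\Lambda(\rho\otimes\Omega_T)\qquad\text{for all }\rho\text{ and all }T\in\Theta .$$

*(b) For every $\varepsilon>0$ there is a protocol whose output is within trace distance $\varepsilon$ of $\Omega_T$ for all arrays $T$. It sends at most one photon per use and absorbs exactly $K_i$ photons in pixel $i$.*

Every decision problem with bounded loss therefore has the same Bayes and minimax values in the two experiments. This remains true alongside other data. For instance, the $N$ thermal source copies of [20] together with any calibration of cap $K$ reduce to the state model $\rho_{\eta A}^{\otimes N}\otimes G_{\sqrt\eta}^{\otimes K}$. Counting the pairs in $G_{\sqrt\eta}^{\otimes K}$ gives the single-photon trials of [20], stopped at the $K$th loss. The best experiment is the coherent version of those trials.

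We measure calibration error by the pseudo-hyperbolic distance

$$\delta(u,v)=\big(1-|\langle G_u,G_v\rangle|^2\big)^{1/2}.$$

It is the trace distance of two pure states, hence a metric. For $m=1$ it equals $|u-v|/|1-\bar uv|$, and infinitesimally

$$4\delta^2=\frac{(d\eta)^2}{\eta(1-\eta)^2}+\frac{4\eta\,(d\phi)^2}{(1-\eta)^2}.$$

The two weights are the single-parameter Fisher information limits [4], expressed per absorbed photon.

Let $\ell:[0,1]\to[0,\infty)$ be nondecreasing and left-continuous, with $\ell(0)=\ell(0+)=0$. Let $B_{m,b}$ have the $\mathrm{Beta}(m,b)$ law, with $B_{m,0}=1$. Set

$$L(k)=\mathbb E\,\ell(B_{m,k}),\qquad L^*(\kappa)=\inf\{\mathbb E L(\nu):\ \mathbb E\nu\le\kappa\},$$

where $\nu$ ranges over random nonnegative integers.

**Theorem 2.2 (Exact calibration risk).** *Let $m,d\ge1$ and $\kappa\ge0$. Take the infimum over protocols that output estimates $\hat u_i\in\mathbb B_m$ and have mean total dose at most $d\kappa$ for every array. Then*

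$$\inf\ \sup_{u_1,\dots,u_d\in\mathbb B_m}\ \frac1d\sum_{i=1}^d\mathbb E\,\ell\big(\delta(\hat u_i,u_i)^2\big)=L^*(\kappa). \tag{2}$$

*For integer $\kappa=K$, the value is $m/(m+K)$ when $\ell(y)=y$. It is $(1-r^2)^K$ when $m=1$ and $\ell(y)=\mathbf 1\{y>r^2\}$ with $0<r<1$.*

Networks that mix their inputs can also be simulated, with an overhead that does not grow with the dose.

**Theorem 2.3 (General networks).** *Let $\Theta$ be any set of $d'\times d$ networks. For every protocol with cap $K$ there is a channel $\Lambda$ such that*

$$\mathcal P_T(\rho)=\Lambda\big(\rho\otimes G_T^{\otimes(K+d-1)}\big)\qquad\text{for all }\rho\text{ and all }T\in\Theta .$$

*If $K\ge1$ and $\Theta$ consists of all $d'\times d$ networks, fewer copies do not suffice, even for a single use applied to an arbitrary input of at most $K$ photons.*

Finally, let $T_0\ne T_1$ be networks of the same size, with prior probabilities $0<p_0\le p_1$. Write $P$ for the error probability of a protocol that guesses between them, and $\bar k$ for its mean dose, both averaged over the prior. Put

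$$s=\big\|D_{T_0}^{-1}(1-T_0^*T_1)D_{T_1}^{-1}\big\|^{-1},\qquad \gamma_0=2\sqrt{p_0p_1},\qquad \gamma=2\sqrt{P(1-P)} .$$

We will see that $0<s<1$.

**Theorem 2.4 (Two candidate networks).**

*(a) Under cap $K$, the infimum of $P$ is $\frac12\big(1-\sqrt{1-\gamma_0^2s^{2K}}\big)$.*

*(b) Every protocol satisfies*

$$\bar k\ge\frac{s}{1-s}\,(\gamma_0-\gamma). \tag{3}$$

*Fix $0\le P<p_0$. Some sequence of protocols has error tending to $P$ and mean dose tending to the right side of (3) if and only if*

$$\frac{p_1-p_0}{1-s\gamma_0}\le\frac{1-2P}{1-s\gamma}. \tag{4}$$

*(c) Among sequences with error tending to zero, the least limiting mean dose is $\sum_{k\ge1}\Phi(s^k)$, where $\Phi(x)=\gamma_0x$ for $x\le\sqrt{p_0/p_1}$ and $\Phi(x)=p_0+p_1x^2$ otherwise.*

For scalar amplitudes, (3) is the bound of [14]. Condition (4) always holds for equal priors, so complex amplitudes cause no obstruction. Unequal priors can.

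## 3 An attaining protocol and its uniform fidelity

We prove Theorem 2.1(b), starting with one pixel and one absorbed photon.

Fix $W>0$ and let $X$ be uniform on $[0,W]$. Put

$$\tau_{-1}=0,\qquad \tau_j=\lceil(j+1)e^X\rceil\quad(j\ge0).$$

These integers are strictly increasing. The protocol never samples $X$; its law only specifies amplitudes.

The laboratory holds a register $\bigoplus_j(\mathbb C^m)^{\otimes j}$ and a flag qubit with states $|\mathsf{send}\rangle$ and $|\mathsf{wait}\rangle$. In each round it does the following.

1. Controlled on the flag, send one photon or the vacuum through the pixel.
2. Test whether the flag is $\mathsf{send}$ and no photon has returned. If so, halt and output the register.
3. Otherwise append the returned photon to the register on the $\mathsf{send}$ branch. Then rotate the flag, controlled on the register length.

We claim that the rotations can be chosen so that the unnormalized running vector before round $w\ge1$ is

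$$\sum_ju^{\otimes j}\otimes\Big(\sqrt{\Pr(\tau_j=w)}\,|\mathsf{send}\rangle+\sqrt{\Pr(\tau_{j-1}<w<\tau_j)}\,|\mathsf{wait}\rangle\Big). \tag{5}$$

For $w=1$ only $j=0$ contributes, so (5) is a known unit vector. After the photon is appended in round $w$, the flag vector multiplying $u^{\otimes j}$ is

$$\sqrt{\Pr(\tau_{j-1}=w)}\,|\mathsf{send}\rangle+\sqrt{\Pr(\tau_{j-1}<w<\tau_j)}\,|\mathsf{wait}\rangle .$$

Its squared norm is $\Pr(\tau_{j-1}\le w<\tau_j)$. The flag vector required by (5) for round $w+1$ has the same norm. A rotation depending only on $j$ and $w$ maps one to the other, which proves the claim.

Put $a_j(w)=\sqrt{\Pr(\tau_j=w)}$. Halting in round $w$ leaves the vector $\beta_u\bigoplus_ja_j(w)u^{\otimes j}$. These squared norms sum to one, so the protocol halts almost surely, with dose exactly one. Its output $\rho_u$ satisfies

$$\langle G_u,\rho_uG_u\rangle=\mathbb E\sum_wa_J(w)a_{J'}(w),$$

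where $J,J'$ are independent with $\Pr(J=j)=\beta_u^2|u|^{2j}$.

Each $\tau_j$ is the same function of $X+\log(j+1)$. Hence

$$\sum_wa_j(w)a_{j'}(w)\ge1-\mathrm{TV}(\tau_j,\tau_{j'})\ge1-\frac1W\Big|\log\frac{j+1}{j'+1}\Big| .$$

For $u\neq0$, write $J+1=\lceil E\rceil$ and $J'+1=\lceil E'\rceil$, with $E,E'$ independent exponentials of rate $-\log|u|^2$. We have $\lceil E\rceil/\lceil E'\rceil\le(E+E')/E'$, and $E'/(E+E')$ is uniform on $[0,1]$. By symmetry,

$$\mathbb E\Big|\log\frac{J+1}{J'+1}\Big|\le2\,\mathbb E\log\frac{E+E'}{E'}=2 .$$

For $u=0$ the left side vanishes. Thus $\langle G_u,\rho_uG_u\rangle\ge1-2/W$ on the whole ball.

Run this protocol $K_i$ times on pixel $i$. The joint output is within trace distance $(2\sum_iK_i/W)^{1/2}$ of $\Omega_T$. This proves Theorem 2.1(b). □

## 4 A two-sample identity gives the matching simulation

### 4.1 A description of all protocols

For a word $I\in[d]^k$, let $e_I$ be the corresponding basis vector of $(\mathbb C^d)^{\otimes k}$. For any family $\psi_I(T)$ indexed by words, write

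$$\tilde\psi_k(T)=\sum_{I\in[d]^k}D_T^{\otimes k}e_I\otimes\psi_I(T).$$

Let $\mathcal I$ and $\mathcal O$ be the input and output spaces. An *absorption chain* on $\Theta$ consists of bounded operators $\psi_I(T):\mathcal I\to\mathcal K$ and $\chi_I(T):\mathcal I\to\mathcal O\otimes\mathcal R$, for auxiliary spaces $\mathcal K,\mathcal R$, with three properties. The operator $\psi_\emptyset$ is an isometry independent of $T$. For each $T$ and $\zeta\in\mathcal I$, $\|\tilde\psi_k(T)\zeta\|\to0$. For $S,T\in\Theta$ and words $I,J$ of equal length,

$$\psi_I(S)^*\psi_J(T)=\chi_I(S)^*\chi_J(T)+\sum_{i,j=1}^d(1-S^*T)_{ij}\,\psi_{Ii}(S)^*\psi_{Jj}(T). \tag{6}$$

For a unit input $\zeta$, let $\sigma_k(T)$ be the unnormalized reduced state of $\tilde\chi_k(T)\zeta$ on $\mathcal O$. Put $S=T$ in (6), multiply by the $(I,J)$ entry of $(D_T^2)^{\otimes k}$, and sum over $I,J$. This gives $\|\tilde\psi_k\zeta\|^2=\operatorname{Tr}\sigma_k+\|\tilde\psi_{k+1}\zeta\|^2$, and so

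$$\|\tilde\psi_k(T)\zeta\|^2=1-\sum_{l<k}\operatorname{Tr}\sigma_l(T). \tag{7}$$

Informally, $\psi_I$ describes the laboratory at the moment of the $k$th absorption, and $\chi_I$ is the part that halts before the next one.

**Theorem 4.1 (Protocols and chains).**

*(a) Every protocol has an absorption chain for which $\sigma_k(T)$ is its unnormalized output on the event that the dose is $k$.*

*(b) Let $\Theta$ be finite and $\mathcal I=\mathbb C$. For every absorption chain there are protocols, each sending at most one photon per use, whose dose-$k$ outputs $\sigma_k^{(n)}$ satisfy $\sum_k\|\sigma_k^{(n)}(T)-\sigma_k(T)\|_1\to0$ on $\Theta$. Their mean doses tend to $\sum_kk\operatorname{Tr}\sigma_k(T)$. If $\sigma_k=0$ on $\Theta$ for all $k>K$, they can be given cap $K$.*

### 4.2 From a protocol to a chain

Write $\Gamma$ for second quantization and $b_I=b_{i_1}\cdots b_{i_l}$. For $I\in[d]^l$ set

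$$A_I(T)=\Gamma(T)\,b_I/\sqrt{l!}\,.$$

One use is the isometry $\bigoplus_l\tilde A_l(T)$, as one checks on exponential vectors. The part of $A_I(T)$ with $n$ output photons is a homogeneous polynomial in $T$ of norm at most $\binom{n+l}{l}^{1/2}\|T\|^n$. Hence $A_I(T)$ is bounded and holomorphic on $\|T\|<1$.

Put $R_\emptyset=1$. For $l\ge1$, define an operator into Fock-valued $L^2$ functions of $x\in[0,1]$ by

$$(R_I(T)\xi)(x)=\sqrt{\frac{x^{l-1}}{(l-1)!}}\;\Gamma\begin{pmatrix}\sqrt x\,T\\ \sqrt{1-x}\,1_d\end{pmatrix}b_I\xi .$$

With $Y=1-S^*T$, we claim that for words of equal length $l\geq 0$,

$$R_I(S)^*R_J(T)=A_I(S)^*A_J(T)+\sum_{i,j}Y_{ij}\,R_{Ii}(S)^*R_{Jj}(T). \tag{8}$$

Work first on vectors with finitely many photons, and put $g(x)=b_I^\dagger\Gamma(1-xY)b_J$. We have

$$\frac d{dx}\Gamma(1-xY)=-\sum_{i,j}Y_{ij}\,b_i^\dagger\,\Gamma(1-xY)\,b_j .$$

For $l=0$, (8) therefore reads $g(0)=g(1)-\int_0^1g'$. For $l\ge1$ it is the integration by parts

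$$\int_0^1\frac{x^{l-1}}{(l-1)!}\,g(x)\,dx=\frac{g(1)}{l!}-\int_0^1\frac{x^l}{l!}\,g'(x)\,dx .$$

The computation leading to (7) now shows that $\tilde R_l(T)$ is a contraction. Since $D_T$ is invertible, each $R_I(T)$ is bounded, and (8) extends to all vectors.

Dilate the laboratory operations to isometries. After each use, the isometry maps into a direct sum of a continuing branch and a halting branch. By induction, the part of the global vector that has absorbed $k$ photons and is about to make use $w$ has the form $\tilde\xi^w_k(T)\zeta$. Here $\xi^w_I(T)$ maps into the laboratory together with a record of how many photons each earlier use absorbed. Indeed, use $w$ replaces $\xi_I^w$ by

$$\bigoplus_{I=I'I''}A_{I''}(T)\,\xi^w_{I'}(T),$$

and the next laboratory isometry maps this to $\xi_I^{w+1}(T)\oplus\chi_I^w(T)$. Initially $\xi^1_\emptyset$ is a fixed isometry and the other $\xi_I^1$ vanish. In particular, each halting amplitude $\chi_I^w(T)$ is holomorphic in $T$.

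Define

$$\psi_I^w(T)=\bigoplus_{I=I'I'',\ I''\ne\emptyset}R_{I''}(T)\,\xi^w_{I'}(T).$$

For any of these families, abbreviate $\xi_I(S)^*\xi_J(T)$ to $[\xi]_{IJ}$. Apply (8) at each of the $k+1$ splitting points of $I$ and $J$, and add. The result is

$$[\xi^w]_{IJ}+[\psi^w]_{IJ}=[\xi^{w+1}]_{IJ}+[\chi^w]_{IJ}+\sum_{i,j}Y_{ij}[\psi^w]_{Ii,Jj}. \tag{9}$$

Sum over $w\le W$, so that the $\xi$ terms telescope. Taking $S=T$ and inducting on $k$ shows that $\sum_w\|\tilde\psi^w_k\zeta\|^2$ and $\sum_w\|\tilde\chi^w_k\zeta\|^2$ are at most $\|\zeta\|^2$. We may therefore set

$$\psi_\emptyset=\xi^1_\emptyset,\qquad \psi_I=\bigoplus_w\psi_I^w\ \ (I\ne\emptyset),\qquad \chi_I=\bigoplus_w\chi_I^w .$$

Almost sure halting gives $\xi_I^{W+1}(T)\zeta\to0$, so the sum of (9) tends weakly to (6). By construction, $\tilde\chi_k(T)\zeta$ purifies the dose-$k$ output. By (7), $\|\tilde\psi_k(T)\zeta\|^2$ is the probability of dose at least $k$, which tends to zero. This proves Theorem 4.1(a). □

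### 4.3 The simulation for arrays

Under cap $K$, (7) gives $\psi_I=0$ for words of length $K+1$. Multiply (6) by $(Y^{\otimes k})_{IJ}$ and sum over $I$, $J$ and $k\le K$. The $\psi$ terms telescope, leaving

$$1_{\mathcal I}=\sum_{k\le K}\ \sum_{I,J\in[d]^k}\big((1-S^*T)^{\otimes k}\big)_{IJ}\;\chi_I(S)^*\chi_J(T). \tag{10}$$

*Proof of Theorem 2.1(a).* For arrays $S=\bigoplus v_i$ and $T=\bigoplus u_i$, the matrix $1-S^*T$ is diagonal with entries $1-v_i^*u_i$. Since $D_T$ is diagonal too, the number $k_i(I)$ of letters $i$ in $I$ is the dose in pixel $i$. Hence $\chi_I=0$ unless $k_i(I)\le K_i$ for every $i$.

Multiply (10) by $\langle\Omega_S,\Omega_T\rangle$ and use $(1-v^*u)\langle G_v,G_u\rangle=\beta_v\beta_u$. The result says that

$$\zeta\otimes\Omega_T\ \longmapsto\ \bigoplus_I\ \chi_I(T)\zeta\otimes\bigotimes_i\beta_{u_i}^{k_i(I)}\,G_{u_i}^{\otimes(K_i-k_i(I))}$$

preserves inner products as $\zeta$ and $T\in\Theta$ vary. It extends to an isometry on the closed span, and then to the whole space after enlarging $\mathcal R$. Let $\Lambda$ apply this isometry and discard everything but $\mathcal O$. The unused copies are unit vectors, so the output is $\sum_k\sigma_k(T)=\mathcal P_T(\zeta)$. Linearity extends this to mixed inputs. □

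### 4.4 From a chain to protocols

We prove Theorem 4.1(b), which is needed in Section 7. Now $\psi_I(T)$ and $\chi_I(T)$ are vectors. Put $\omega_I(T)=\sum_ie_i\otimes\psi_{Ii}(T)$. Identity (6) says that

$$U_k:\ \psi_I(T)\oplus(T\otimes1)\omega_I(T)\ \longmapsto\ \chi_I(T)\oplus\omega_I(T)\qquad(I\in[d]^k,\ T\in\Theta)$$

preserves inner products. Extend $U_k$ to an isometry on $\mathcal K\oplus(\mathbb C^{d'}\otimes\mathcal K)$, enlarging $\mathcal R$ if necessary.

The protocol starts from $\psi_\emptyset$ and runs in stages. Stage $k$ receives $y\in\mathcal K$ and forms $W^{-1/2}(y\oplus\dots\oplus y)\oplus0$. There are $W$ slots and one further summand, the loop, which can hold a photon. Round $w$ applies $U_k$ to slot $w$ and the loop. The loop then sends its photon through the network, while the slots send vacuum. If the loop is occupied and no photon returns, its $\mathcal K$ component passes to stage $k+1$. After $W$ rounds without absorption, the protocol halts and outputs the $\mathcal O$ part of the slots, or a fixed state on the loop.

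Suppose the stage starts from $\tilde\psi_k(T)$, and imagine that the loop initially holds $W^{-1/2}z$, where

$$z=\sum_{I\in[d]^k}D_T^{\otimes k}e_I\otimes(T\otimes1)\omega_I(T).$$

Each round then deposits $W^{-1/2}\tilde\chi_k(T)$ in its slot, creates $W^{-1/2}\tilde\psi_{k+1}(T)$ on the absorbing branch, and restores the loop. The slot label and the absorption time factor out as unit vectors independent of $T$.

The stage, with its environments, is an isometry. Omitting the imagined loop vector at the start and at the end therefore costs at most $2\|z\|/\sqrt W$ in norm. So the actual stage maps $\tilde\psi_k$ to $\tilde\chi_k\oplus\tilde\psi_{k+1}$, up to fixed ancillary vectors and an error $O(W^{-1/2})$.

Concatenate stages $0,\dots,n-1$ and halt at the $n$th absorption. As $W\to\infty$, the outputs with dose below $n$ converge to the $\sigma_k(T)$, and the probability of dose $n$ converges to $\|\tilde\psi_n(T)\|^2$. Choosing $W$ large enough for each $n$ proves both limits. If $\sigma_k=0$ for all $k>K$, then $\psi_I(T)\mapsto\chi_I(T)$ is isometric at length $K$. Stage $K$ then needs no use of the network, and the cap is $K$. □

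## 5 The exact calibration risk

We use standard facts about the ball [19, Chapters 2–3]. There is an involutive automorphism $\varphi_v$ of $\mathbb B_m$ that exchanges $0$ and $v$. It extends to the closed ball and satisfies

$$1-\varphi_v(y)^*\varphi_v(z)=\frac{(1-|v|^2)(1-y^*z)}{(1-y^*v)(1-v^*z)} . \tag{11}$$

In particular $\delta(u,v)=|\varphi_v(u)|$. The measure $d\mu(z)=(1-|z|^2)^{-m-1}dz$ is invariant under $\varphi_v$. For a unit vector $e$, the Poisson kernel

$$Q_e(z)=\Big(\frac{1-|z|^2}{|1-e^*z|^2}\Big)^m$$

has mean one on each sphere $|z|=r<1$. Also, under the density proportional to $(1-|z|^2)^{b-1}$, the variable $|z|^2$ has law $\mathrm{Beta}(m,b)$.

### 5.1 A measurement with a fixed error law

Fix an integer $k\ge1$ and a unit vector $e$. Let $c^{-1}=\int(1-|z|^2)^{k-1}dz$, and put

$$p_u(v)=c\,\big(1-\delta(u,v)^2\big)^{k+m}\,\frac{Q_e(v)}{Q_e(u)} .$$

By (11), $Q_e(\varphi_u(z))=Q_e(u)\,Q_{e'}(z)$ with $e'=\varphi_u(e)$. The substitution $v=\varphi_u(z)$ thus turns $p_u(v)\,d\mu(v)$ into

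$$c\,(1-|z|^2)^{k-1}Q_{e'}(z)\,dz .$$

Averaging over spheres removes $Q_{e'}$. Hence $p_u\,d\mu$ is a probability measure, and under it $\delta(u,v)^2\sim\mathrm{Beta}(m,k)$ for every $u$.

To realize it by a measurement, write $p_u=\beta_u^{2k}|f_u|^2$ with

$$f_u(v)=\sqrt{p_0(v)}\;\frac{(1-e^*u)^m}{(1-v^*u)^{k+m}} .$$

The ratio on the right is bounded uniformly in $v$, locally in $u$. So $u\mapsto f_u$ is holomorphic into $L^2(\mu)$. The function $\langle f_{u'},f_u\rangle$ is holomorphic in $u$, antiholomorphic in $u'$, and equals $(1-|u|^2)^{-k}$ on the diagonal. It must therefore equal $(1-u'^*u)^{-k}$. Consequently $G_u^{\otimes k}\mapsto\beta_u^kf_u$ extends to an isometry. Apply it and measure position to get an estimate with density $p_u$.

For each pixel, draw $\nu$ with $\mathbb E\nu\le\kappa$, prepare $G_u^{\otimes\nu}$ to accuracy $\varepsilon$ by Theorem 2.1(b), and make this measurement. If $\nu=0$, output $0$. The risk is at most $\mathbb EL(\nu)+\varepsilon\ell(1)$ for every array. This proves the upper bound in (2).

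### 5.2 A boundary prior gives the lower bound

**Lemma 5.1 (Holomorphic likelihoods cannot concentrate further).** *Let $b>0$, and let $H$ be a holomorphic Hilbert-space-valued function on $\mathbb B_m$ such that $d\lambda=\|H(u)\|^2(1-|u|^2)^{b-1}du$ is a finite measure. For every $v\in\mathbb B_m$ and every bounded nondecreasing $g$,*

$$\int g\big(\delta(u,v)^2\big)\,d\lambda(u)\ \ge\ \lambda(\mathbb B_m)\;\mathbb E\,g(B_{m,b}).$$

*Proof.* Substitute $u=\varphi_v(z)$. By (11) and invariance of $\mu$, the measure keeps its form, with $H$ replaced by

$$H(\varphi_v(z))\,(1-|v|^2)^{(m+b)/2}(1-v^*z)^{-(m+b)} .$$

This is holomorphic, so we may assume $v=0$. Homogeneous parts of different degrees are orthogonal on spheres. Hence the mean $M(y)$ of $\|H\|^2$ on the sphere $|z|^2=y$ is nondecreasing in $y$. The assertion is now Chebyshev's inequality $\mathbb E[g(B)M(B)]\ge\mathbb Eg(B)\,\mathbb EM(B)$ for $B=B_{m,b}$. □

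Consider any admissible protocol and any $\varepsilon>0$. Give the pixels independent priors with density proportional to $(1-|u|^2)^{\varepsilon-1}$. Round each estimate to a countable $\varepsilon$-net for $\delta$. By the triangle inequality, the original loss is at least the loss of the rounded estimate under

$$\ell_\varepsilon(y)=\ell\big((\sqrt y-\varepsilon)_+^2\big).$$

Fix a pixel $i$. By Section 4.2, the probability of halting after use $w$, with absorbed word $I$ and rounded estimate $v$ for this pixel, is

$$\|H_{w,I,v}(u_1,\dots,u_d)\|^2\,\prod_j(1-|u_j|^2)^{k_j(I)} .$$

Here $H_{w,I,v}$ is a fixed operator applied to $\chi^w_I$, so it is holomorphic. Hold the other pixels fixed and apply Lemma 5.1 in $u_i$, with $b=k_i(I)+\varepsilon$ and $g=\ell_\varepsilon$. Then integrate over the other pixels, sum over $w,I,v$, and average over $i$. The Bayes risk is at least

$$\mathbb E\,L_\varepsilon(\nu),\qquad L_\varepsilon(k)=\mathbb E\,\ell_\varepsilon(B_{m,k+\varepsilon}),$$

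where $\nu$ is the dose in a uniformly chosen pixel. The budget gives $\mathbb E\nu\le\kappa$.

The beta variables can be coupled so that $B_{m,k+\varepsilon}\uparrow B_{m,k}$ as $\varepsilon\downarrow0$, including when $k=0$. Left continuity of $\ell$ then gives $L_\varepsilon(k)\uparrow L(k)$. This convergence is uniform in $k$, because $0\le L_\varepsilon\le L$ and $L(k)\to0$ as $k\to\infty$. The worst-case risk is therefore at least $L^*(\kappa)$, which proves (2).

In the two special cases, $L(k)$ equals $m/(m+k)$ and $(1-r^2)^k$. Both are convex and decreasing, so Jensen's inequality gives $L^*(K)=L(K)$. Theorem 2.2 follows. □

### 5.3 Worked values

Suppose one complex amplitude must be calibrated to $\delta\le0.1$ with 99% confidence, whatever its value. Since $0.99^{459}<0.01<0.99^{458}$, a dose of exactly 459 suffices, and no protocol with mean dose at most 458 does. The attaining protocols do not depend on the tolerance or the confidence level.

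For $m=1$, squared error and $\kappa\le1$, the risk is $1-\kappa/2$. It is approached by spending one photon on each of a random fraction $\kappa$ of the pixels. More generally, the value in (2) does not depend on $d$. Probing pixels in superposition helps for certain structured images [13], but it cannot lower this worst-case risk at any dose.

## 6 Networks that mix their inputs

Call an operator-valued function of $(S,T)$ a *positive kernel* if it has the form $B(S)^*B(T)$. Direct sums, tensor products and compressions of positive kernels are positive kernels.

**Lemma 6.1.** *For integers $k\ge0$ and $n\ge k+d-1$, the function $(\det Y)^{-n}\,Y^{\otimes k}$, with $Y=1-S^*T$, is a positive kernel on networks.*

*Proof.* Put $q=d-1$. Give the holomorphic polynomials on $\mathbb C^{d\times q}$ the standard Gaussian inner product; for $q=0$ these are the constants. Let $GL_d$ act by $(\pi(g)p)(\alpha)=p(g^{-1}\alpha)$. The action is holomorphic, and it is unitary on $U(d)$, so $\pi(g)^*=\pi(g^*)$.

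Let $E(T)p$ be the function $\alpha\mapsto p(\alpha)\operatorname{Exp}(T\alpha)$ in Fock-valued Gaussian $L^2$. Here exponential vectors satisfy $\langle\operatorname{Exp}y,\operatorname{Exp}z\rangle=e^{\operatorname{tr}y^*z}$. With Lebesgue measure normalized so that $e^{-\operatorname{tr}\alpha^*\alpha}$ has integral one,

$$\langle E(S)p',E(T)p\rangle=\int\overline{p'(\alpha)}\,p(\alpha)\,e^{-\operatorname{tr}\alpha^*Y\alpha}\,d\alpha=(\det Y)^{-q}\langle p',\pi(Y)p\rangle .$$

For $Y\succ0$ the second equality follows by substituting $Y^{-1/2}\alpha$ for $\alpha$. It extends analytically to $Y+Y^*\succ0$, which includes every $1-S^*T$. So $(\det Y)^{-q}\pi(Y)$ is a positive kernel.

Let $\theta_\lambda$ be the irreducible representation of $GL_d$ with highest weight $\lambda$. The space $(\mathbb C^d)^{\otimes k}$ is an orthogonal sum of such representations, each with $0\le\lambda_1\le k$. By $GL_d$–$GL_q$ duality [8, Section 5.6], $\pi$ contains the dual of $\theta_{\lambda'}$ for every partition $\lambda'$ with at most $q$ parts. For $\lambda'=(\lambda_1-\lambda_d,\dots,\lambda_1-\lambda_2)$ this dual is $\det^{-\lambda_1}\otimes\,\theta_\lambda$. By Schur's lemma its embedding can be taken isometric. Compression now shows that $(\det Y)^{-q-\lambda_1}\theta_\lambda(Y)$ is a positive kernel.

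By (1), $(\det Y)^{-1}$ is a positive kernel too. Multiply by its power $n-q-\lambda_1\ge0$ and take the direct sum over constituents. □

*Proof of Theorem 2.3.* Let $n=K+d-1$. By Lemma 6.1 and (1), for each $k\le K$ there are operators $B_k(T)$ with

$$B_k(S)^*B_k(T)=\langle G_S,G_T\rangle^n\,(1-S^*T)^{\otimes k}.$$

By (10), the assignment

$$\zeta\otimes G_T^{\otimes n}\ \longmapsto\ \bigoplus_{k\le K}\ \sum_{I\in[d]^k}B_k(T)e_I\otimes\chi_I(T)\zeta$$

preserves inner products. Taking $S=T$ shows that $B_k(T)$ is an isometry times $D_T^{\otimes k}$. The $k$th summand therefore has reduced state $\sigma_k(T)$ on $\mathcal O$. This defines $\Lambda$ as in Section 4.3.

For optimality, let $V_T$ be the isometry of one use, restricted to at most $K$ photons, with the environment as first factor. Its vacuum-output component is the invertible map $\Gamma(D_T)$, so it is a minimal dilation. Suppose a channel with dilation $U$ simulates this use from $n$ copies. Uniqueness of minimal dilations gives isometries $W_T$ with

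$$U(\xi\otimes G_T^{\otimes n})=(W_T\otimes1)V_T\xi .$$

Taking inner products yields $V_S^*(W_S^*W_T\otimes1)V_T=\langle G_S,G_T\rangle^n\,1$.

The map $Z\mapsto V_S^*(Z\otimes1)V_T$ is injective. Indeed, its block between photon numbers $l'$ and $l$ is $\Gamma(D_S)Z_{l'l}\Gamma(D_T)$ plus terms involving only the blocks $Z_{l'-j,\,l-j}$ with $j\ge1$. The same map sends $\Gamma(D_S^{-1}YD_T^{-1})$ to $\Gamma(Y+S^*T)=1$. Hence

$$W_S^*W_T=\langle G_S,G_T\rangle^n\,\Gamma(D_S^{-1}YD_T^{-1}),$$

and $(\det Y)^{-n}\Gamma(Y)$ is a positive kernel on the space of at most $K$ photons.

Replace $(S,T)$ by $(e^{ix}S,e^{iy}T)$ and average against $e^{i(x-y)}$. This preserves positive semidefiniteness and extracts the term linear in $S^*T$, namely

$$n\operatorname{tr}(S^*T)-\sum_{i,j}(S^*T)_{ij}\,b_i^\dagger b_j .$$

Test it at the networks $T_i=\frac12e_1e_i^*$ with the vectors $\xi_i=b_i^\dagger\xi$, where $\xi$ is a unit vector with $K-1$ photons. Since $\sum_ib_ib_i^\dagger\xi=(K+d-1)\xi$,

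$$0\le n\sum_i\|\xi_i\|^2-\Big\|\sum_ib_i\xi_i\Big\|^2=n(K+d-1)-(K+d-1)^2 .$$

Thus $n\ge K+d-1$. □

## 7 Calibration between two candidates

We prove Theorem 2.4. Write $D_a=D_{T_a}$ for $a=0,1$, and put $C=D_0^{-1}(1-T_0^*T_1)D_1^{-1}$ and $\Delta=T_1-T_0$. Expanding $1-T_0^*T_1=D_0^2-T_0^*\Delta$ gives Hua's identity

$$C^*C=1+D_1^{-1}\Delta^*\big(1+T_0D_0^{-2}T_0^*\big)\Delta D_1^{-1}.$$

Thus all singular values of $C$ are at least one, and $s=\|C\|^{-1}<1$. The unitary polar factor $U$ of $C$ satisfies $\|C-U\|=s^{-1}-1$.

### 7.1 Lower bounds

Take the chain of a protocol. Let $r_k^a=\|\tilde\psi_k(T_a)\|^2$ be the probability of dose at least $k$ under $T_a$, so that $\bar k=\sum_{k\ge1}(p_0r_k^0+p_1r_k^1)$. With $\sigma_k^a=\sigma_k(T_a)$, define

$$q_k=\operatorname{Tr}(p_0\sigma_k^0+p_1\sigma_k^1),\qquad f_k=\gamma_0\Big\|\sqrt{\sigma_k^0}\sqrt{\sigma_k^1}\Big\|_1,\qquad z_k=\|p_0\sigma_k^0-p_1\sigma_k^1\|_1 .$$

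We have $f_k^2+z_k^2\le q_k^2$. This is an equality for rank-one operators, and it follows in general by passing to Uhlmann purifications. Also $\sum_kq_k=1$ and $|1-2P|\le\sum_kz_k$. The triangle inequality in the plane gives

$$\sum_kf_k\le\gamma . \tag{12}$$

For an operator $Z$ on $(\mathbb C^d)^{\otimes k}$, multiply (6) by the entries of $D_0^{\otimes k}ZD_1^{\otimes k}$ and sum:

$$\langle\tilde\psi_k(T_0),Z\tilde\psi_k(T_1)\rangle=\langle\tilde\chi_k(T_0),Z\tilde\chi_k(T_1)\rangle+\langle\tilde\psi_{k+1}(T_0),(Z\otimes C)\tilde\psi_{k+1}(T_1)\rangle .$$

By Uhlmann's theorem, the $\chi$ term has modulus at most $\|Z\|f_k/\gamma_0$. Taking $Z=C^{\otimes l}$ at level $l$ and telescoping gives, for each $k$,

$$\gamma_0\le\sum_{l<k}s^{-l}f_l+s^{-k}\gamma_0\sqrt{r_k^0r_k^1}. \tag{13}$$

Taking $Z=U^{\otimes l}$ instead, and writing $C=U+(C-U)$, gives

$$\gamma_0\le\sum_{k\ge0}f_k+(s^{-1}-1)\sum_{k\ge1}\gamma_0\sqrt{r_k^0r_k^1}. \tag{14}$$

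Under cap $K$, (12) and (13) with $k=K+1$ yield $\gamma\ge\gamma_0s^K$. This is the lower bound in (a). Since $\gamma_0\sqrt{r_k^0r_k^1}\le p_0r_k^0+p_1r_k^1$, (12) and (14) yield (3).

If $P\to0$, then (12) and (13) give $\liminf r_k^0r_k^1\ge s^{2k}$ for each $k$. The minimum of $p_0r^0+p_1r^1$ subject to $r^0r^1\ge x^2$ and $r^0,r^1\in[0,1]$ is $\Phi(x)$. Fatou's lemma gives the lower bound in (c).

Now suppose a sequence of protocols approaches equality in (3), with limiting error $P<p_0$. Both estimates used to pass from (14) to (3) must become tight. Thus

$$\sum_kf_k\to\gamma,\qquad p_0r_1^0-p_1r_1^1\to0 .$$

The vector $(\gamma,1-2P)$ has unit length. So the numbers $q_k-\gamma f_k-(1-2P)z_k$ are nonnegative, and their sum tends to zero. Pass to a subsequence on which $q_0$ converges, to $q$ say. Then $f_0\to\gamma q$ and $z_0\to(1-2P)q$.

We have $z_0\ge|p_1(1-r_1^1)-p_0(1-r_1^0)|\to p_1-p_0$. Moreover, (13) with $k=1$ gives $\gamma_0\le f_0+(1-q_0)/s$. In the limit these two facts say

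$$\frac{p_1-p_0}{1-2P}\le q\le\frac{1-s\gamma_0}{1-s\gamma}.$$

Hence (4) is necessary.

### 7.2 Attaining chains

Choose unit vectors $x_0,x_1$ with $\langle x_0,Cx_1\rangle=s^{-1}$. Given vectors $h_k^a\in\mathcal K$ and $g_k^a\in\mathcal O$, set

$$\psi_I(T_a)=\big((D_a^{-1}x_a)^{\otimes k}\big)_I\,h_k^a,\qquad \chi_I(T_a)=\big((D_a^{-1}x_a)^{\otimes k}\big)_I\,g_k^a .$$

Then $\sigma_k^a=|g_k^a\rangle\langle g_k^a|$, and (6) reduces to

$$\|h_k^a\|^2=\|g_k^a\|^2+\|h_{k+1}^a\|^2,\qquad \langle h_k^0,h_k^1\rangle=\langle g_k^0,g_k^1\rangle+s^{-1}\langle h_{k+1}^0,h_{k+1}^1\rangle . \tag{15}$$

By Theorem 4.1(b), it suffices to solve (15) with $h_0^0=h_0^1$ a unit vector and $h_k^a\to0$.

For (a), take unit vectors $h_k^0,h_k^1$ with inner product $s^k$ for $k\le K$. Set $g_K^a=h_K^a$ and let all remaining vectors vanish. The output is a pair of pure states with overlap $s^K$, and the Helstrom measurement has the stated error.

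For (c), put $r_k^0=\min\{1,s^k\sqrt{p_1/p_0}\}$ and $r_k^1=s^{2k}/r_k^0$. Both sequences are nonincreasing, start at one and tend to zero. Take the scalars $h_k^a=\sqrt{r_k^a}$ and the vectors $g_k^a=\sqrt{r_k^a-r_{k+1}^a}\,|a\rangle$. The error is zero and the mean dose is $\sum_{k\ge1}\Phi(s^k)$.

For (b), assume (4). Put $y_0=1$ and

$$y_k=\frac{\gamma_0-\gamma}{s^{-1}-\gamma}\Big(\frac{1-\gamma}{s^{-1}-\gamma}\Big)^{k-1}\quad(k\ge1),\qquad q_k=y_k-y_{k+1}.$$

Take the scalars $h_0^a=1$ and $h_k^a=\sqrt{y_k/(2p_a)}$ for $k\ge1$. Equations (15) then prescribe the Gram matrix of $\sqrt{p_0}\,g_k^0$ and $\sqrt{p_1}\,g_k^1$. It is

$$\frac12\begin{pmatrix}q_0+p_0-p_1&\gamma q_0\\ \gamma q_0&q_0+p_1-p_0\end{pmatrix}\ \text{ for }k=0,\qquad \frac{q_k}2\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix}\ \text{ for }k\ge1 .$$

The second matrix is positive semidefinite. Since $q_0=(1-s\gamma_0)/(1-s\gamma)$, the first is positive semidefinite exactly when (4) holds. So the vectors exist, and we place different $k$ in orthogonal subspaces.

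For these rank-one outputs $z_k=q_k\sqrt{1-\gamma^2}$, so the Helstrom error is $P$. The mean dose is

$$\sum_{k\ge1}y_k=\frac{s}{1-s}\,(\gamma_0-\gamma).$$

This completes the proof of Theorem 2.4. □

For example, the amplitudes $0.2$ and $0.8$ considered in [14] give $s=\sqrt{24}/7$. With equal priors, the least mean dose for vanishing error is $s/(1-s)\simeq2.33$, in agreement with (3). With $p_0=0.01$, the bound (3) is about $0.46$, whereas the true cost from (c) is about $1.05$.

**Scope.** The attaining protocols rely on lossless memory and on very many passes, most of them carrying vacuum. They approach the stated values arbitrarily closely; we do not claim that the infima are attained. Theorems 2.1 and 2.3 concern a cap on absorbed photons, not on incident photons. For networks that mix their inputs, Theorem 2.3 is a simulation in one direction only, and Theorem 4.1 describes what is attainable on finite parameter sets.
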